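# Best constants in the $\mathcal L_q$-maximal inequality for high dimensional means under martingale dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ independent zero mean vectors in $\mathbb R^p$, the $\mathcal L_q$ norm of the largest coordinate sum is at most a multiple of $\sqrt{\ln(2p)}$ times that of the largest root sum of squares. We replace independence by the assumption that every $k$ coordinates form a martingale difference sequence in their own filtration. For fixed $q\ge1$ and all $n,p,k$, the best multiple then has order $\min\{\sqrt n,\ \ln(2p)+(p/k^2)^{1/q}\}$. For ordinary vector martingale differences ($k=p$) it is asymptotic to $\ln p$ when $p\to\infty$ and $\ln p=o(\sqrt n)$. Under the $k$-wise assumption we also show that the best constant in Nemirovski's original second moment inequality has order $\min\{n,\ \ln(2p)+p/k^2\}$. The lower bounds persist, up to constants, for stationary and geometrically mixing sequences.

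## 1 Introduction

We determine how far the $\mathcal L_q$-maximal inequality for high dimensional means extends to data that are dependent but unpredictable in mean. Let $x_t=[x_{i,t}]_{i=1}^p$, $t=1,\dots,n$, have mean zero, write $\bar x_{i,n}=n^{-1}\sum_tx_{i,t}$, and call $\{x_{i,t}\}_t$ row $i$. For independent $x_t$, $q\ge1$ and $p\ge e^{q-1}$,

$$
\mathbb E\max_i|\bar x_{i,n}|^q\le\Big(\frac{8\ln(2p)}n\Big)^{q/2}\,\mathbb E\Big(\max_i\frac1n\sum_{t=1}^nx_{i,t}^2\Big)^{q/2}.\tag{1.1}
$$

See Nemirovski (2000) and Bühlmann and van de Geer (2011, Chapter 14).

Hill (2025) seeks a version of (1.1) under dependence. His bounds use blocks and carry remainders from truncation and Gaussian approximation. His dependence conditions involve one or two rows at a time, and he leaves sharpness open. This raises two questions. What constant is needed if no remainder is allowed? And how many rows must a dependence condition involve for that constant to be logarithmic in $p$? We answer both for the following class.

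**Assumption 1 ($k$-wise martingale differences).** The $x_{i,t}$ are integrable, and for every $I\subset\{1,\dots,p\}$ with $|I|\le k$, every $i\in I$ and every $t$,

$$
\mathbb E[x_{i,t}\mid x_{j,s}:j\in I,\ s<t]=0.
$$

Thus no series can be predicted in mean from its own past and that of any $k-1$ others. The case $k=p$ is a vector martingale difference sequence. Put $M_{i,t}=\sum_{s\le t}x_{i,s}$ and

$$
\mathcal S=\max_i|M_{i,n}|,\quad \mathcal J=\max_{i,t}|x_{i,t}|,\quad \mathcal V=\max_i\Big(\sum_tx_{i,t}^2\Big)^{1/2},\quad \mathcal U=\Big(\sum_t\max_ix_{i,t}^2\Big)^{1/2}.
$$

Then $\mathcal J\le\mathcal V\le\mathcal U$ and $\mathcal S\le\sqrt n\,\mathcal V$. Let $K_q(n,p,k)$ and $H(n,p,k)$ be the smallest constants for which

$$
\|\mathcal S\|_q\le K_q\|\mathcal V\|_q\qquad\text{and}\qquad\mathbb E\mathcal S^2\le H\,\mathbb E\mathcal U^2
$$

hold under Assumption 1. The first inequality is (1.1) with $K_q^2$ in place of $8\ln(2p)$. The second is Nemirovski's original form. We find the order of $H$, and of $K_q$ for each fixed $q\ge1$. For $q=2$ the orders are as follows, each capped at $n$.

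| Dependence | Constant on $\mathbb E\mathcal V^2$ | Constant on $\mathbb E\mathcal U^2$ |
|---|---|---|
| each row serially independent | $\ln(2p)$ | $\ln(2p)$ |
| vector martingale differences | $\ln^2(2p)$ | $\ln(2p)$ |
| $k$-wise martingale differences | $\ln^2(2p)+p/k^2$ | $\ln(2p)+p/k^2$ |

Independence therefore needs to be imposed on only one row at a time. To give a logarithmic constant for all $n$, the martingale property must be imposed on $p^{1/2-o(1)}$ rows at a time. Even for $k=p$, the logarithm in (1.1) must be squared.

Constants under independence are studied by Dümbgen et al. (2010) and Massart and Rossignol (2013). See Chang (2026) for worst-case maximal bounds under variance and tail constraints. Under Assumption 1, upper bounds of the right order at the two endpoints follow from known results:

- For $k=1$, the Burkholder–Davis–Gundy inequality and a union bound give $K_q\lesssim p^{1/q}$.
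- For $k=p$, smoothness of $\ell_r$ norms gives $H\lesssim\ln(2p)$ (Pinelis, 1994; Juditsky and Nemirovski, 2008).
- Also for $k=p$, the bound $K_q\lesssim\ln(2p)$ can be derived from the regret bounds of Cesa-Bianchi, Mansour and Stoltz (2007).

To our knowledge, the leading constant for $k=p$ and the orders for intermediate $k$ are new.

The ratio $p/k^2$ comes from Linial and Nisan (1990). They showed that, for $k\le\sqrt p$, the $k$-fold intersection probabilities of $p$ events determine the probability of their union up to a factor of that order. Our polynomial lower bound embeds this phenomenon in a martingale. The upper bound takes more work, because a stopping time that looks at all rows destroys Assumption 1. We replace stopping by polynomial damping inside a good-$\lambda$ argument (Burkholder, 1973). For the use of pathwise inequalities to prove martingale inequalities, see Beiglböck and Siorpaes (2015) and Rakhlin and Sridharan (2017).

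Section 2 states the results and Section 3 constructs the lower bound examples. Section 4 concludes, and the appendix proves the main upper bound.

Throughout, $1\le k\le p$ and $\mathcal J\in\mathcal L_q$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $q$. We write $\mathcal I$ for an indicator, $z_+=z\vee0$, and $\langle z\rangle_c$ for $z$ clipped to $[-c,c]$.

## 2 $\mathcal L_q$-maximal inequalities

As a benchmark, we first note that symmetrization can be carried out one row at a time.

**Lemma 2.1.** *Let each row consist of independent zero mean variables, with arbitrary dependence between rows. Then $\|\mathcal S\|_q\le2(u+q/u)\|\mathcal V\|_q$ for $q\ge1$, where $u=\sqrt{2\ln(2p)}$.*

**Proof.** Subtract an independent copy of the whole array. Let $T_i$ be the absolute sum of row $i$ of the difference, and $R_i$ its root sum of squares. Then $\|\mathcal S\|_q\le\|\max_iT_i\|_q$ and $\|\max_iR_i\|_q\le2\|\mathcal V\|_q$.

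Given the absolute values in row $i$ alone, its signs are independent and symmetric. By Hoeffding's inequality, $T_i>(u+z)R_i$ has conditional probability at most $e^{-uz}/p$ for $z\ge0$. Hence

$$
\sum_i\mathbb E(T_i-uR_i)_+^q\le(q/u)^q\,\mathbb E\max_iR_i^q .
$$

Now use $\max_iT_i\le u\max_iR_i+\max_i(T_i-uR_i)_+$. $\mathcal{QED}$.

### 2.1 Vector martingale differences

**Proposition 2.2.** *Let $q\ge1$, $p\ge3$ and $\ln p\le n$. Then*

$$
\frac{\ln p-2}{\sqrt{1+(\ln p)^2/n}}\le K_q(n,p,p)\le\ln p+C\ln\ln p.\tag{2.1}
$$

*In particular, $K_q(n,p,p)\sim\ln p$ for fixed $q$ if $p\to\infty$ and $\ln p=o(\sqrt n)$.*

**Remark 2.1.** The proof uses the multiplicative weights of Cesa-Bianchi, Mansour and Stoltz (2007) at nearly the largest rate that keeps them positive. Increments are clipped at a predictable level, a device from Davis (1970) and Cutkosky (2019).

**Proof.** The lower bound is Lemma 3.1. For the upper bound, append the negative of each row, so that there are $2p$ rows. Define

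$$
V_t=\max_i\Big(\sum_{s\le t}x_{i,s}^2\Big)^{1/2},\quad \eta=\frac1{\ln(2p)},\quad v_t=(1+\eta)V_{t-1},\quad \tilde x_{i,t}=\langle x_{i,t}\rangle_{V_{t-1}} .
$$

Then $|x_{i,t}-\tilde x_{i,t}|\le V_t-V_{t-1}$. Put $R_{i,t}=\sum_{s\le t}v_s\ln(1+\tilde x_{i,s}/v_s)$. Here and below, terms with $v_s=0$ are zero.

For $|z|\le1/(1+\eta)$ we have $z-\ln(1+z)\le\kappa z^2$, where $\kappa=4\ln(1+1/\eta)$. Also $b_t:=\sum_{s\le t}\tilde x_{i,s}^2\le2V_{t-1}^2$. Therefore

$$
\sum_{s\le t}\tilde x_{i,s}-R_{i,t}\le\kappa\sqrt2\sum_{s\le t}\frac{b_s-b_{s-1}}{\sqrt{b_s}}\le3\kappa\mathcal V.\tag{2.2}
$$

Let $F_t(v)=v\ln\{(2p)^{-1}\sum_ie^{R_{i,t}/v}\}$, which is nonincreasing in $v$. Take predictable probability weights $\pi_{i,t}\propto e^{R_{i,t-1}/v_t}$, and set

$$
d_t=\sum_i\pi_{i,t}x_{i,t},\qquad \tilde d_t=\sum_i\pi_{i,t}\tilde x_{i,t},\qquad T=\max_t\Big|\sum_{s\le t}d_s\Big|.
$$

Since $\ln(1+z)\le z-z^2/4$ on $(-1,1]$,

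$$
F_t(v_t)=F_{t-1}(v_t)+v_t\ln(1+\tilde d_t/v_t)\le F_{t-1}(v_{t-1})+\tilde d_t-\tilde d_t^2/(8\mathcal V).
$$

Summing gives

$$
F_t(v_t)\le T+\mathcal V-\sum_{s\le t}\tilde d_s^2/(8\mathcal V).\tag{2.3}
$$

As $\max_iR_{i,t}\le F_t(v_t)+v_t\ln(2p)$, it follows that

$$
\mathcal S\le\{\ln(2p)+3\kappa+3\}\mathcal V+T.\tag{2.4}
$$

It remains to bound $T$. The clipped rows sum to zero, so Jensen's inequality and (2.2) give $F_n(v_n)\ge-3\kappa\mathcal V$. By (2.3),

$$
\Big(\sum_td_t^2\Big)^{1/2}\le\mathcal V+\Big(\sum_t\tilde d_t^2\Big)^{1/2}\lesssim\sqrt{\mathcal VT}+\sqrt\kappa\,\mathcal V .
$$

The $d_t$ are martingale differences, so the Burkholder–Davis–Gundy inequality gives $\|T\|_q\lesssim\|(\sum_td_t^2)^{1/2}\|_q$ for $q\ge1$. Thus $\|T\|_q\lesssim(\|\mathcal V\|_q\|T\|_q)^{1/2}+\sqrt\kappa\|\mathcal V\|_q$, and hence $\|T\|_q\lesssim\sqrt\kappa\|\mathcal V\|_q$. Insert this in (2.4). $\mathcal{QED}$.

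### 2.2 $k$-wise martingale differences

The next proposition is our main result.

**Proposition 2.3.** *Fix $q\ge1$. The following hold for all $n\ge1$ and $1\le k\le p$.*

*a. Under Assumption 1,*

$$
\Big\|\max_{i,t}|M_{i,t}|\Big\|_q\lesssim\sqrt{\ln(2p)}\,\|\mathcal V\|_q+\big\{\ln(2p)+(p/k^2)^{1/q}\big\}\|\mathcal J\|_q .
$$

*b. $K_q(n,p,k)\asymp\sqrt n\wedge\{\ln(2p)+(p/k^2)^{1/q}\}$.*

*c. $H(n,p,k)\asymp n\wedge\{\ln(2p)+p/k^2\}$.*

**Remark 2.2.** Part (a) has the form of Lemma 8 in Chernozhukov, Chetverikov and Kato (2015), which concerns independent data. It needs no moment beyond the $q$th, and its coefficients are optimal in the following sense. If $\|\mathcal S\|_q\le a\|\mathcal V\|_q+b\|\mathcal J\|_q$ holds under Assumption 1 for all $n$, with $a,b\ge0$, then $a\gtrsim\sqrt{\ln(2p)}$ by Section 3.1. Also $a+b\gtrsim\ln(2p)+(p/k^2)^{1/q}$ by (b).

**Remark 2.3.** Consider all arrays satisfying Assumption 1 and $\mathbb E(\max_in^{-1}\sum_tx_{i,t}^2)^{q/2}\le1$. By (b), $\mathbb E\max_i|\bar x_{i,n}|^q\to0$ uniformly over this class if and only if $\ln p=o(\sqrt n)$ and $p=o(k^2n^{q/2})$. For serially independent rows, $\ln p=o(n)$ suffices.

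Assumption 1 is used only through the following identity. Let $y_j$ be a bounded function of row $j$ before time $t$, and $g$ a bounded function of row $i$ before time $t$. For any polynomial $D$ of degree less than $k$,

$$
\mathbb E\Big[D\Big(\sum_jy_j\Big)\,g\,x_{i,t}\Big]=0,\tag{2.5}
$$

because each term of the expansion involves at most $k$ rows. The next lemma supplies a polynomial that acts like a stopping rule once $\sum_jy_j$ exceeds about $p/k^2$.

**Lemma 2.4.** *There are a number $h\le p$ with $p/(2k^2)\le h\le8p/k^2$, and a polynomial $D$ of degree less than $k$, such that $D$ is nonnegative and nonincreasing on $[0,p]$ and*

$$
D(h)\ge1,\qquad D(0)\le C,\qquad Q(p)\le Ch,\qquad\text{where }Q(y)=\int_0^yD .
$$

*Here $C$ is absolute.*

The proof of Proposition 2.3 treats two events separately. The event that at least $h$ rows become large produces the logarithmic terms. The event that fewer do so produces the term $h^{1/q}$.

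## 3 Examples

Two of the examples use a compensated single jump, the standard witness for the linear growth in $q$ of Burkholder's constant. For $0<\delta\le1$, let $\xi_t$ equal $\delta$ or $-1$ with conditional probabilities $1/(1+\delta)$ and $\delta/(1+\delta)$, until the first $-1$ occurs. Afterwards $\xi_t=0$. This is a martingale difference sequence.

Both $K_q$ and $H$ are at least $1$. They are nondecreasing in $n$ and $p$, since an array may be padded with zeros.

### 3.1 The logarithmic terms

We begin with a classical example. Let $m=n\wedge\lfloor\log_2(2p)\rfloor$ and let $\varepsilon_1,\dots,\varepsilon_m$ be independent random signs. Take one row $\{a_t\varepsilon_t\}_{t\le m}$ for each $a\in\{-1,1\}^m$ with $a_1=1$. Then $\mathcal S=m$ and $\mathcal V^2=\mathcal U^2=m$, so $H\ge m$.

If $n$ is unrestricted, replace each $\varepsilon_t$ by $N$ successive independent signs. Then $\mathbb E\mathcal S\gtrsim m\sqrt N$, $\mathcal V=\sqrt{mN}$ and $\mathcal J=1$. Letting $N\to\infty$ gives the bound on $a$ in Remark 2.2.

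**Lemma 3.1.** *Let $0<\ln p\le n$, and let the rows be independent copies of $\{\xi_t\}$ with $\delta=(\ln p)/n$. Then Assumption 1 holds for every $k$, and*

$$
\mathbb E\mathcal S\ge\ln p-2,\qquad\mathcal V^2\le1+(\ln p)^2/n.
$$

**Proof.** Only the bound on $\mathbb E\mathcal S$ needs proof. Let $T$ be the largest number of $\delta$'s in any row. For $1\le j\le n$,

$$
\mathbb P(T<j)=\{1-(1+\delta)^{-j}\}^p\le\exp\{-e^{(n-j)\delta}\}.
$$

Hence $\delta\,\mathbb E(n-T)\le\delta/e+\int_0^\infty\exp\{-e^z\}\,dz<1$. Finally, $\mathcal S\ge\delta T-1$. $\mathcal{QED}$.

Using only $p\wedge\lfloor e^{\sqrt n}\rfloor$ rows gives $K_q\gtrsim\sqrt n\wedge\ln(2p)$ for all $n,p,k$.

### 3.2 A drift hidden from every $k$ rows

In the next example a single row often drifts without any risk of a jump. The compensating jumps occur on a much rarer event, in many rows at once.

**Lemma 3.2.** *Let $s=\lfloor p/k^2\rfloor\ge2$. There is an array with entries in $[-1,1]$ that satisfies Assumption 1, has $\mathcal U=\mathcal V$, and obeys*

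$$
\mathbb E\mathcal S^q\ge\frac1{3e},\qquad\mathbb E\mathcal V^q\le n^{-q/2}+\frac{2^{q/2+1}}s.
$$

**Proof.** We interpolate at squares, as in the dual polynomial of Špalek (2008). Let $f$ be a polynomial of degree at most $k$ with $f(0)=0$. Lagrange's formula at the nodes $0,s,4s,\dots,k^2s$ gives $f(1)=\sum_{j=1}^kc_jf(sj^2)$, where

$$
|c_j|\le\frac1{sj^2}\prod_{\substack{1\le i\le k\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{sj^2}\cdot\frac{2(k!)^2}{(k-j)!(k+j)!}\le\frac2{sj^2}.
$$

Thus $\sum_j|c_j|<4/s$. Let $P_N$ be the uniform law on the $N$-element subsets of $\{1,\dots,p\}$, and define the measures

$$
\mu^+=P_1+\sum_{c_j<0}|c_j|P_{sj^2},\qquad\mu^-=\sum_{c_j>0}c_jP_{sj^2}.
$$

For $\emptyset\ne B\subset I$ with $|I|\le k$, the probability $P_N\{A:A\cap I=B\}$ is a polynomial in $N$ of degree at most $k$ that vanishes at zero. Hence

$$
\mu^+\{A\cap I=B\}=\mu^-\{A\cap I=B\}.\tag{3.1}
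$$

Take $\delta=1/n$, and let $\pi$ be the law of the path $\xi=(\xi_1,\dots,\xi_n)$. Give the pair $(A,\xi)$ mass $\mu^+(A)\pi(\xi)/3$ if $\xi$ contains no $-1$, and mass $\mu^-(A)\pi(\xi)/3$ otherwise. Set $x_{i,t}=\xi_t\,\mathcal I_{i\in A}$. The total mass is at most $(1+4/s)/3\le1$. Put the remaining mass on the zero array.

By (3.1), the law of the rows in $I$ is a mixture of the zero array and of the arrays $\{\xi_t\mathcal I_{i\in B}\}$ with $B$ fixed and $\xi\sim\pi$. Each of these is a martingale difference sequence, so the mixture is one too. This verifies Assumption 1.

All nonzero rows coincide, so $\mathcal U=\mathcal V$. On a nonzero array without a $-1$ we have $\mathcal S=1$ and $\mathcal V=n^{-1/2}$. This event has probability at least $(1+1/n)^{-n}/3\ge1/(3e)$. A $-1$ occurs with probability at most $4/(3s)$, and then $\mathcal V^2\le2$. $\mathcal{QED}$.

Lemma 3.2 gives $K_q\gtrsim\sqrt n\wedge(p/k^2)^{1/q}$ and $H\gtrsim n\wedge(p/k^2)$. These bounds are trivial when $s<2$. Together with Section 3.1, this proves the lower bounds in Proposition 2.3.

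### 3.3 Stationarity, mixing and blocks

**Lemma 3.3.** *Up to constants, the lower bounds in Proposition 2.3(b,c) are attained by bounded, strictly stationary sequences that satisfy Assumption 1 and whose strong mixing coefficients, for the whole vector, obey $\alpha(j)\le e^{-j}$ for $j\ge1$. The sequence may depend on $n,p,k$.*

**Proof.** Let $y$ be one of the arrays above, of length $m=\lceil n/2\rceil$, extended by zeros. Take independent copies $y^{(s)}$, $s\in\mathbb Z$, and independent Bernoulli($\epsilon$) variables $\zeta_s$. Set $x_t=\sum_s\zeta_sy^{(s)}_{t-s}$.

This sequence is bounded and stationary, and it inherits Assumption 1 by independence. We have $\alpha(j)=0$ for $j\ge m$. At most $m$ copies straddle any given cut, so $\alpha(j)\le2m\epsilon$ for $j\ge1$. The mixing bound follows for small $\epsilon$.

Exactly $n-m+1$ copies lie inside the sample window, and $n+m-1\le3(n-m+1)$ copies meet it. As $\epsilon\to0$,

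$$
\mathbb E\mathcal S(x)^q\ge\epsilon(n-m+1)\,\mathbb E\mathcal S(y)^q-O(\epsilon^2),\qquad
\mathbb E\mathcal V(x)^q\le\epsilon(n+m-1)\,\mathbb E\mathcal V(y)^q+O(\epsilon^2).
$$

The second bound also holds for $\mathcal U$. Take $\epsilon$ small. $\mathcal{QED}$.

**Remark 3.1.** Blocking does not restore the constant in (1.1). Sums over $\mathcal N_n$ consecutive blocks again satisfy Assumption 1, and every such array of sums arises by inserting zeros. So the best constant with squared block sums in place of squares is exactly $K_q(\mathcal N_n,p,k)$.

In particular, suppose $\mathcal N_n\ge(\ln p)^2$. Then the $q$th maximal moment of a vector martingale can exceed its Rademacher block multiplier counterpart by a factor of order $(\ln p)^{q/2}$. This follows from Lemma 3.1, with Lemma 2.1 applied conditionally on the data. The comparison in Hill (2025) carries an additive remainder, and the example shows that some remainder is needed even for martingale differences.

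## 4 Conclusion

For $k$-wise martingale differences and fixed $q\ge1$, the best constant in the $\mathcal L_q$-maximal inequality has order $\sqrt n\wedge\{\ln(2p)+(p/k^2)^{1/q}\}$. Under a pairwise condition, neither the union bound nor the trivial bound $\sqrt n$ can be beaten in order. Once $k\ge\sqrt p$, the order is the same as under the full martingale condition.

We have not determined the second order term in (2.1), the leading constants for $k<p$, or the analogue of Proposition 2.3(c) for $q\ne2$.

## 5 Appendix: technical proofs

**Proof of Lemma 2.4.** For $k=1$ take $D=1$ and $h=p$. Otherwise let $d=\lfloor(k+1)/3\rfloor$, so that $k/4\le d\le k$, and let $h=p/(2d^2)$. For $y=p\sin^2\theta$ with $0\le\theta\le\pi/2$, define the Jackson-type kernel

$$
G(y)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^6 .
$$

This is a polynomial in $y$ of degree $3(d-1)$, and $0\le G(y)\le1\wedge(2h/y)^3$. If $y\le2h$ then $d\theta\le\pi/2$, so $G(y)\ge(2/\pi)^6$.

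Set $D(y)=(\pi/2)^6h^{-1}\int_y^pG$. It has degree $3d-2<k$, and $D(h)\ge1$. The other two bounds follow from $\int_0^pG\le3h$ and $\int_0^pyG(y)\,dy\le6h^2$. $\mathcal{QED}$.

**Proof of Proposition 2.3.** The lower bounds were proved in Section 3. The caps in terms of $n$ follow from $\mathcal S\le\sqrt n\,\mathcal V$, and the remaining upper bound in (b) follows from (a). It remains to prove (a) and the upper bound in (c). Write

$$
M^*_{i,t}=\max_{0\le s\le t}M_{i,s},\qquad Z=\max_iM^*_{i,n},\qquad N_\lambda=\#\{i:M^*_{i,n}>\lambda\}.
$$

The argument also applies to $-x$, so it suffices to bound $Z$. Note that $Z\le n\mathcal J\in\mathcal L_q$. Take $D,Q,h$ from Lemma 2.4. Then $Q$ is concave and nondecreasing on $[0,p]$, and $Q(h)\ge h$.

**Step 1 (row processes).** Let $r=q+1$, fix $\ell\ge20r$, and put

$$
w=e^{-\ell/8},\qquad\mathcal B=\ell\mathcal J\vee\sqrt\ell\,\mathcal V .
$$

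No constant in Steps 1–4 depends on $\ell$. For a level $\lambda>0$ let $v=\lambda/\ell$. At time $t$, call row $i$

- *closed* if $M^*_{i,t}>2\lambda$ or $\max_{s\le t}|x_{i,s}|>v$;
- *live* if it is not closed and $M^*_{i,t}>\lambda$;
- *waiting* otherwise.

A row never returns to waiting, and a closed row stays closed. Define

$$
W_{i,t}=w\prod_{\substack{s\le t:\ i\text{ live at }s-1}}\Big(1+\frac{\langle x_{i,s}\rangle_v}{2v}\Big).
$$

The state of row $i$ and the value $W_{i,t}$ depend only on that row up to time $t$. While the row is live, $W_{i,t}\le e^{\ell/2}$.

Suppose $\mathcal B\le\lambda$. Then a row can close only by passing $2\lambda$, after rising by at least $\lambda-v$ since it became live. As $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, at that moment

$$
\ln W_{i,t}\ge-\frac\ell8+\frac{\ell-1}2-\frac\ell4\ge\frac\ell{10}.\tag{5.1}
$$

**Step 2 (cost of large jumps).** At each level, let $y_{i,t}\in[0,1]$ be weights that equal $1$ on closed rows, and let $Y_t=\sum_iy_{i,t}$. For $\mu>0$ define

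$$
A(\lambda,\mu)=\sum_tD(Y_{t-1})\sum_{i\text{ live at }t-1}y_{i,t-1}\,\mathcal I_{|x_{i,t}|>\mu}.
$$

We claim that, pathwise, for $1\le c\le\ell$,

$$
\int_0^\infty q\lambda^{q-1}\,\frac c\lambda\int_{\lambda/c}^\infty A(\lambda,\mu)\,d\mu\,d\lambda\le Q(p)(c\mathcal J)^q.\tag{5.2}
$$

Fix $\mu$, and let $\tau_i$ be the first time that $|x_{i,t}|>\mu$. Rank the rows with $\tau_i\le n$ by increasing $\tau_i$, breaking ties by decreasing $M^*_{i,\tau_i-1}$. The rank $\rho_i$ does not depend on $\lambda$.

Let $\lambda\le\ell\mu$, so that $v\le\mu$. A row contributing to $A(\lambda,\mu)$ at time $t$ must belong to

$$
\{i:\tau_i=t,\ \lambda<M^*_{i,t-1}\le2\lambda\}.
$$

This set occupies consecutive ranks, say $a+1,\dots,a+b$. The $a$ rows ranked earlier are all closed at time $t-1$. Let $z\le b$ be the total weight of the live rows in the set. Then $Y_{t-1}\ge a+z$, so the contribution at time $t$ is at most

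$$
zD(a+z)\le Q(a+z)-Q(a)\le Q(a+b)-Q(a).
$$

Consequently

$$
A(\lambda,\mu)\le\sum_{i:\tau_i\le n}\{Q(\rho_i)-Q(\rho_i-1)\}\,\mathcal I\{\lambda<M^*_{i,\tau_i-1}\le2\lambda\}.
$$

Each indicator has integral at most $\ln2$ against $d\lambda/\lambda$. Hence $\int_0^{\ell\mu}A(\lambda,\mu)\,d\lambda/\lambda\le Q(p)$. Also $A=0$ for $\mu\ge\mathcal J$. The left side of (5.2) is therefore at most $\int_0^{\mathcal J}qc\,(c\mu)^{q-1}Q(p)\,d\mu$, which proves the claim.

**Step 3 (many large rows).** We show that

$$
\int_0^\infty q\lambda^{q-1}\mathbb P(N_{2\lambda}\ge h,\ \mathcal B\le\lambda)\,d\lambda\lesssim\ell^q\,\mathbb E\mathcal J^q+\frac{wp}h\,\mathbb EZ^q.\tag{5.3}
$$

Give waiting, live and closed rows the weights $0$, $W_{i,t}\wedge1$ and $1$. Put $g_{i,t}=W_{i,t-1}\mathcal I_{W_{i,t-1}<1}$ if row $i$ is live at $t-1$, and $g_{i,t}=0$ otherwise. Thus $0\le g_{i,t}\le y_{i,t-1}$.

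Pass from $Y_{t-1}$ to $Y_t$ in two stages. First, update the previously live rows to $W_{i,t}\wedge1$, and give weight $w$ to each of the $a_t$ newly live rows. Call the resulting total $Y_t'$. By concavity,

$$
Q(Y_t')-Q(Y_{t-1})\le D(Y_{t-1})\sum_ig_{i,t}\frac{\langle x_{i,t}\rangle_v}{2v}+D(0)\,wa_t .
$$

Second, raise the newly closed rows to weight $1$. Let $E_t$ be the total weight added in second stages up to time $t$. It is at most the number of closed rows, so $E_{t-1}\le Y_t'$. By concavity again, $Q(Y_t)-Q(Y_t')\le Q(E_t)-Q(E_{t-1})$. Summing over $t$,

$$
Q(Y_n)-Q(E_n)\le\sum_{t,i}D(Y_{t-1})g_{i,t}\frac{\langle x_{i,t}\rangle_v}{2v}+D(0)\,wN_\lambda .
$$

The left side is always nonnegative. If $\mathcal B\le\lambda$, then $E_n=0$ by (5.1). If also $N_{2\lambda}\ge h$, the left side is at least $Q(h)\ge h$.

Take expectations. By (2.5) the double sum would have mean zero without clipping. Clipping changes $x_{i,t}$ by $(|x_{i,t}|-v)_+=\int_v^\infty\mathcal I_{|x_{i,t}|>\mu}\,d\mu$ in absolute value. Thus

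$$
h\,\mathbb P(N_{2\lambda}\ge h,\ \mathcal B\le\lambda)\le\frac1{2v}\,\mathbb E\int_v^\infty A(\lambda,\mu)\,d\mu+Cwp\,\mathbb P(Z>\lambda).
$$

Integrate, using (5.2) with $c=\ell$ and $Q(p)\le Ch$, to obtain (5.3).

**Step 4 (few large rows).** We show that

$$
\int_0^\infty q\lambda^{q-1}\mathbb P(Z>2\lambda,\ N_\lambda<h,\ \mathcal B\le\lambda)\,d\lambda\lesssim h\,\mathbb E\mathcal J^q+hw\,\mathbb EZ^q.\tag{5.4}
$$

The point is that $h$ is not multiplied by a power of $\ell$. Now give weight $1$ to both live and closed rows, and $0$ to waiting rows. Then $Y_t$ is nondecreasing in $t$. Let

$$
X(W)=\ell^{-1}\ln(e^r+W),\qquad\psi(W)=X(W)^r-(r/\ell)^r .
$$

The function $\psi$ is increasing and concave on $[0,\infty)$. It satisfies $\psi(0)=0$, $\psi(w)\le w$ and $\psi(e^{\ell/10})\ge10^{-r}/2$.

If row $i$ is live at $t-1$, put $g_{i,t}=(\ell/2)W_{i,t-1}\psi'(W_{i,t-1})$. Then $0\le g_{i,t}\le rX(W_{i,t-1})^{r-1}\le r$. Otherwise put $g_{i,t}=0$. Define

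$$
\Gamma_{i,t}=\sum_{s\le t}g_{i,s}\langle x_{i,s}\rangle_\lambda/\lambda,\qquad\gamma=w+2r^r(1\wedge\mathcal J/\lambda)^r .
$$

Note that the clipping level here is $\lambda$ rather than $v$.

We claim that $\Gamma_{i,t}\ge-\gamma$ for all $t$. As long as the row has had no jump larger than $v$, concavity gives

$$
\Gamma_{i,t}\ge\psi(W_{i,t})-w.\tag{5.5}
$$

Suppose a live row makes such a jump at time $t$. Put $u=1\wedge|x_{i,t}|/\lambda$, so that $u>1/\ell$, and put $X=X(W_{i,t-1})$. Then

$$
\Gamma_{i,t}\ge X^r-rX^{r-1}u-(r/\ell)^r-w\ge-2(ru)^r-w,
$$

as one sees by considering $X\ge ru$ and $X<ru$. After this the row is closed and $\Gamma_{i,t}$ is constant. This proves the claim.

Let $\sigma_i$ be the time at which row $i$ becomes live, if it ever does. Since $D(Y_t)$ is nonnegative and nonincreasing in $t$, summation by parts gives

$$
\sum_tD(Y_{t-1})(\Gamma_{i,t}-\Gamma_{i,t-1})\ge D(Y_n)(\Gamma_{i,n}+\gamma)-\gamma D(Y_{\sigma_i}).\tag{5.6}
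$$

Sum (5.6) over the rows that are ever live. There are none unless $Z>\lambda$. The $j$th row to become live has $Y_{\sigma_i}\ge j$, so

$$
\sum_iD(Y_{\sigma_i})\le\sum_{j=1}^pD(j)\le Q(p).
$$

The first term on the right of (5.6) is always nonnegative. On the event in (5.4) we have $Y_n=N_\lambda<h$, so $D(Y_n)\ge1$. On that event, (5.1) and (5.5) also show that some row has $\Gamma_{i,n}+\gamma\ge10^{-r}/2$.

Take expectations and use (2.5) as in Step 3. This yields

$$
\mathbb P(Z>2\lambda,\ N_\lambda<h,\ \mathcal B\le\lambda)\lesssim hw\,\mathbb P(Z>\lambda)+h\,\mathbb E\Big(1\wedge\frac{\mathcal J}\lambda\Big)^{q+1}+\frac1\lambda\,\mathbb E\int_\lambda^\infty A(\lambda,\mu)\,d\mu .
$$

Now $\int_0^\infty q\lambda^{q-1}(1\wedge\mathcal J/\lambda)^{q+1}d\lambda=(q+1)\mathcal J^q$. Together with (5.2) for $c=1$, this proves (5.4).

**Claim (a).** The event $\{Z>4\lambda\}$ is contained in the union of $\{\mathcal B>\lambda\}$, the event in (5.3) at level $\lambda$, and the event in (5.4) at level $2\lambda$. Since $p/h+h\le3p^2$,

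$$
\mathbb EZ^q\le C\big\{\ell^{q/2}\,\mathbb E\mathcal V^q+(\ell^q+h)\,\mathbb E\mathcal J^q+p^2e^{-\ell/8}\,\mathbb EZ^q\big\}.
$$

Take $\ell$ to be a sufficiently large multiple of $\ln(2p)$, and absorb the last term into the left side. As $h\le8p/k^2$, this proves (a).

**Claim (c).** Let $q=2$. We replace Step 3 by the bound

$$
\int_0^\infty2\lambda\,\mathbb P(N_\lambda\ge h)\,d\lambda\lesssim\ln(2p)\,\mathbb E\mathcal U^2.\tag{5.7}
$$

Put $\nu=2+2\log_2(2p)$. Let $\phi(u)=2u^\nu-u^{2\nu}$ on $[0,1]$, with $\phi=0$ to the left and $\phi=1$ to the right. Then $\phi$ is nondecreasing, $\phi'$ is Lipschitz, and $\phi''(u)\le\nu\phi'(u)/u$ on $(0,1)$. Hence, almost everywhere,

$$
\phi''(u)\le\chi(u):=4\nu u\phi'(u)+2\nu^2u^{\nu-2}\,\mathcal I_{0<u<1/2}.
$$

For time $t$ and $s\in[0,1]$, write

$$
O=\{i:M^*_{i,t-1}\le\lambda\},\qquad u_i=\frac{M_{i,t-1}+sx_{i,t}}\lambda,\qquad Y_t(s,\lambda)=p-|O|+\sum_{i\in O}\phi(u_i).
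$$

Then $Y_1(0,\lambda)=0$, $Y_t(1,\lambda)=Y_{t+1}(0,\lambda)$ and $Y_n(1,\lambda)\ge N_\lambda$.

Expand $Q(Y_t(s,\lambda))$ to second order in $s$. The first order term has mean zero by (2.5), and $Q''\le0$. Summing over $t$,

$$
h\,\mathbb P(N_\lambda\ge h)\le\frac1{\lambda^2}\sum_t\mathbb E\Big[\max_ix_{i,t}^2\int_0^1D(Y_t(s,\lambda))\sum_{i\in O}\chi(u_i)\,ds\Big].\tag{5.8}
$$

For fixed $t$ and $s$, the map $\lambda\mapsto Y_t(s,\lambda)$ is nonincreasing. Its derivative is $-\lambda^{-1}\sum_{i\in O}u_i\phi'(u_i)$ almost everywhere. Therefore

$$
\int_0^\infty D(Y_t(s,\lambda))\sum_{i\in O}\chi(u_i)\,\frac{d\lambda}\lambda\le4\nu Q(p)+D(0)\,p\,\frac{2\nu^2\,2^{2-\nu}}{\nu-2}\lesssim\nu h,
$$

where we used $2^{-\nu}=1/(16p^2)$ and $h\ge1/(2p)$. Multiplying (5.8) by $2\lambda$ and integrating gives (5.7).

Finally, $\{Z>2\lambda\}$ is contained in the union of $\{N_\lambda\ge h\}$, $\{\mathcal B>\lambda\}$ and the event in (5.4). Since $\mathcal B\le\ell\,\mathcal U$,

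$$
\mathbb EZ^2\le C\big\{(\ln(2p)+\ell^2+h)\,\mathbb E\mathcal U^2+he^{-\ell/8}\,\mathbb EZ^2\big\}.
$$

Take $\ell$ to be a sufficiently large multiple of $\ln(2+h)$. The last term is then absorbed, and $\ell^2\lesssim1+h$. This proves (c). $\mathcal{QED}$.
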